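\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bv}{\boldsymbol{v}}

\begin{document}
\title{A Direct Proof of Unique Maximum Likelihood Localization with Unknown Source Intensity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A theorem of Baidoo-Williams states that when a radiation source lies in the open convex hull of $N+1$ sensors in $\R^N$, the noise-free Poisson likelihood has one stationary point in that hull, the source itself. We give a short proof by writing down a direction of ascent at every other point. The direction is the gradient of the affine function that equals one at the sensors whose counts are underestimated and zero at the rest. The proof needs no lemmas, treats known and unknown intensity together, and covers the boundary of the hull. It also gives a lower bound on the gradient for arbitrary noisy readings.
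\end{abstract}

\section{Introduction}
\IEEEPARstart{E}{arlier} studies of gradient based localization have sought regions in which a non-convex cost has no false stationary point. For distance measurements, regions of guaranteed convergence are found in \cite{FDA}. For gamma-ray counts at $N+1$ sensors in $\R^N$, it is shown in \cite{BDBM} that the open convex hull of the sensors is free of false stationary points whenever it contains the source. Baidoo-Williams \cite[Theorem~3]{BW} states the corresponding result for the Poisson likelihood of a source of unknown intensity. That theorem is our subject. A related uniqueness result, for a single moving sensor, is obtained by Morse theory in \cite{And}.

The theorem matters because the strength of a concealed source is seldom known, and a local search can be trusted only if there is nowhere for it to stall. The only proof known to us is the one in \cite{BW}. It computes the rank and nullspace of a matrix of sensor offsets, and deduces that at a stationary point the coefficients in the gradient are all positive, all negative or all zero. These three cases are then settled with a lemma and two auxiliary theorems on separating hyperplanes, the theorems being quoted from \cite{BDBM}. Between its equations (18) and (19), that proof also replaces the trial intensity by the true one, so a further argument is required when the intensity is estimated.

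This note makes three contributions.
\begin{enumerate}
\item The rank computation, the nullspace and the three cases are replaced by a single directional derivative, which is a convex combination of two positive numbers.
\item The same argument handles the true and the estimated intensity, in every dimension and up to the boundary of the hull.
\item With estimated intensity, false stationary points are excluded for arbitrary readings, by an explicit bound on the gradient.
\end{enumerate}

Section~\ref{sps} fixes the model and Section~\ref{scost} computes the gradient. The proof is in Section~\ref{smain}. Section~\ref{sex} gives two examples that mark the limits of the statement, and Section~\ref{scon} concludes.

\section{Problem Statement}\label{sps}
Let $N\ge1$. Sensors are placed at $\bx_1,\dots,\bx_{N+1}\in\R^N$, and a source of intensity $A^*>0$ is at $\by^*$. For a trial location $\by$, put
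\[
d_i=\|\bx_i-\by\|,\qquad d_i^*=\|\bx_i-\by^*\|,
\]
where the norm is Euclidean. The mean count at distance $d>0$ from a source of unit intensity is
\begin{equation}\label{g}
g(d)=\frac{e^{-\alpha d}}{d^2},\qquad \alpha\ge0 .
\end{equation}
Thus $g>0$ and $g'(d)=-(\alpha+2/d)\,g(d)<0$.

\begin{assumption}\label{an}
No hyperplane contains all $N+1$ sensors. Equivalently, any values prescribed at the sensors are taken by some affine function on $\R^N$.
\end{assumption}

Let $C$ be the closed convex hull of the sensors with the sensors themselves removed, since the model is undefined there. The open convex hull used in \cite{BW} is a subset of $C$.

\begin{assumption}\label{as}
The source satisfies $\by^*\in C$, and the readings are noise free: $s_i=A^*g(d_i^*)$ for every $i$.
\end{assumption}

\begin{problem}
Under these assumptions, find all stationary points of the likelihood in $C$.
\end{problem}

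\section{The profit function and its gradient}\label{scost}
A trial source of intensity $A>0$ at $\by$ predicts the counts $z_i=Ag(d_i)$. Up to an additive constant, its Poisson log-likelihood is
\begin{equation}\label{L}
L(A,\by)=\sum_{i=1}^{N+1}\bigl(s_i\log z_i-z_i\bigr).
\end{equation}
Write
\[
a_i=\frac{s_i}{g(d_i)}
\]
for the intensity that a source at $\by$ would need in order to explain reading $i$. Since $\partial L/\partial A=A^{-1}\sum_i s_i-\sum_i g(d_i)$, the intensity that maximizes $L(\cdot,\by)$ is
\begin{equation}\label{Ahat}
\hat A(\by)=\frac{\sum_i s_i}{\sum_i g(d_i)}
=\frac{\sum_i g(d_i)\,a_i}{\sum_i g(d_i)} .
\end{equation}
This is the estimate \cite[(8)]{BW}. It is a mean of the $a_i$ with positive weights, and $\hat A(\by^*)=A^*$.

The profit function is $J(\by)=L(A,\by)$, defined on $\R^N\setminus\{\bx_1,\dots,\bx_{N+1}\}$, where
\begin{equation}\label{choice}
A=\begin{cases}
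A^* & \text{if the intensity is known,}\\
\hat A(\by) & \text{if it is unknown.}
\end{cases}
\end{equation}
For both choices $\nabla J=\partial L/\partial\by$, because $\partial L/\partial A$ vanishes at $\hat A(\by)$. Using $\nabla d_i=(\by-\bx_i)/d_i$ we obtain, as in \cite[(15)]{BW},
\begin{equation}\label{grad}
\nabla J(\by)=\sum_{i=1}^{N+1}c_i\,(a_i-A)(\bx_i-\by),
\end{equation}
with $c_i=-g'(d_i)/d_i>0$. So a sensor with $a_i>A$ attracts the estimate, and one with $a_i<A$ repels it. We shall use a direction that none of them opposes.

\section{The main result}\label{smain}
The following statement contains \cite[Theorem~3]{BW}. The equivalence asserted there is (a)$\Leftrightarrow$(b), and the uniqueness is given by (c).

\begin{theorem}\label{tmain}
Let Assumptions~\ref{an} and~\ref{as} hold, with either choice in (\ref{choice}). For $\by\in C$ the following are equivalent:

(a) $\nabla J(\by)=0$;

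(b) $\by$ is a global maximizer of $J$;

(c) $\by=\by^*$.
\end{theorem}

\begin{proof}
The $i$th term of (\ref{L}) is largest when $z_i=s_i$, and at $\by^*$ this holds for every $i$. Hence (c)$\Rightarrow$(b)$\Rightarrow$(a).

Now let $\by\ne\by^*$. The points strictly nearer to $\by$ than to $\by^*$ form a half-space, which contains the point $\by$ of the hull and therefore contains a sensor. The same is true with $\by$ and $\by^*$ exchanged. Since $a_i=A^*g(d_i^*)/g(d_i)$ and $g$ is strictly decreasing,
\begin{equation}\label{between}
\min_i a_i<A<\max_i a_i
\end{equation}
for $A=A^*$. The $a_i$ are thus not all equal, so (\ref{between}) also holds for their weighted mean $A=\hat A(\by)$.

Let $f(\bx)=\bv^\top\bx+b$ be the affine function equal to $1$ at the sensors with $a_i>A$ and to $0$ at the others. Then $0\le f(\by)\le1$, as $\by$ is in the hull. Since $\bv^\top(\bx_i-\by)=f(\bx_i)-f(\by)$, equation (\ref{grad}) gives
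\begin{equation}\label{key}
\begin{split}
\bv^\top\nabla J(\by)={}&\bigl(1-f(\by)\bigr)\sum_{a_i>A}c_i(a_i-A)\\
&+f(\by)\sum_{a_i<A}c_i(A-a_i).
\end{split}
\end{equation}
By (\ref{between}), this is a convex combination of two positive numbers. Hence $\nabla J(\by)\ne0$, which proves (a)$\Rightarrow$(c).
\end{proof}

\begin{remark}
The half-space observation leading to (\ref{between}) is not new. It is the role of the auxiliary theorems that \cite{BW} takes from \cite{BDBM}, and such comparisons of distances in a convex hull go back to Fej\'er \cite{Fej}. Excluding a linear relation by exhibiting a direction is the elementary half of Gordan's alternative \cite{Gor}. Our contribution is the choice of $f$ and the identity (\ref{key}), together with the use of $\hat A$ as a mean of the $a_i$.
\end{remark}

\begin{remark}
Two other forms of the conclusion follow at once. First, $\partial L/\partial A=0$ exactly when $A=\hat A(\by)$, so $(A^*,\by^*)$ is the only stationary point of $L$ in $(0,\infty)\times C$. Second, with known intensity there is no other global maximizer even outside $C$. Such a point $\by$ would have $z_i=s_i$, hence $d_i=d_i^*$, for all $i$. All sensors would then lie on the hyperplane bisecting $\by$ and $\by^*$, contrary to Assumption~\ref{an}.
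\end{remark}

When the intensity is estimated, (\ref{between}) holds as soon as the $a_i$ are not all equal. The half-space observation is then needed only for uniqueness, and (\ref{key}) applies without any assumption about the source. Let $D$ be the diameter of the hull, and let $W>0$ be its width, the least distance between two parallel hyperplanes enclosing it.

\begin{theorem}\label{tnoise}
Let Assumption~\ref{an} hold, let the readings $s_i\ge0$ be arbitrary but not all zero, and take $A=\hat A(\by)$. Then for every $\by\in C$,
\begin{equation}\label{bound}
\|\nabla J(\by)\|\ge\frac{W(\alpha D+2)}{2D^2}\sum_{i=1}^{N+1}|s_i-z_i| .
\end{equation}
Moreover, $J$ has at most one stationary point in $C$, and any such point is a global maximizer.
\end{theorem}

\begin{proof}
Put $R=\sum_i|s_i-z_i|$. To prove (\ref{bound}) we may suppose $R>0$. By (\ref{Ahat}) the residuals $s_i-z_i$ sum to zero, so the positive ones sum to $R/2$ and the negative ones to $-R/2$. Also
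\[
c_i(a_i-A)=\Bigl(\frac{\alpha}{d_i}+\frac{2}{d_i^2}\Bigr)(s_i-z_i),\qquad d_i\le D.
\]
Define $f$ as before. Each of the two sums in (\ref{key}) is at least $(\alpha D+2)R/(2D^2)$, and hence so is $\bv^\top\nabla J(\by)$. The hyperplanes $f=0$ and $f=1$ enclose the hull and are $1/\|\bv\|$ apart, so $\|\bv\|\le1/W$. The Cauchy--Schwarz inequality now gives (\ref{bound}).

If $\by\in C$ is stationary, (\ref{bound}) forces $s_i=z_i$ for all $i$. The readings are then the noise-free readings of a source of intensity $\hat A(\by)$ at $\by$, and Theorem~\ref{tmain} gives the last assertion.
\end{proof}

Existence is not asserted here. If one sensor records no counts, for instance, the right side of (\ref{bound}) is positive throughout $C$.

\section{Examples}\label{sex}
Both examples have $N=1$ and $\alpha=0$.

The first is taken from \cite[Remark~2]{BW}. Let $x_1=0$, $x_2=1$ and $y^*=2/3$, so that
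\[
a_1=\tfrac94A^*y^2,\qquad a_2=9A^*(1-y)^2 .
\]
For $0<y<2/3$ we have $a_1<A<a_2$, so $f(x)=x$ and $J$ increases. For $2/3<y<1$ the inequalities are reversed, so $f(x)=1-x$ and $J$ decreases. At $y=2$, however, $a_1=a_2=9A^*$, and a source of that intensity fits both readings exactly. With unknown intensity, uniqueness can therefore fail outside the hull.

The second shows that the choices in (\ref{choice}) cannot be replaced by an arbitrary fixed guess $A$. Let $x_1=-1$, $x_2=1$, $y^*=0$ and $A^*=1$. Then $s_1=s_2=1$, and for $|y|<1$,
\begin{align*}
L(A,y)={}&2\log A-2\log(1-y^2)\\
&-A\bigl[(1+y)^{-2}+(1-y)^{-2}\bigr]\\
={}&L(A,0)+(2-6A)y^2+O(y^4).
\end{align*}
For fixed $A<1/3$ the true location is a strict local minimum. An unknown intensity must thus be estimated along with the location, as in (\ref{Ahat}).

\section{Conclusion}\label{scon}
With $N+1$ sensors in general position, any division of the sensors into two nonempty groups places the groups on two parallel hyperplanes. For the underestimated sensors and the rest, the common normal is a direction in which the likelihood rises. This rules out false stationary points in the convex hull for known and for estimated intensity, and in the latter case for noisy readings as well.

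\end{document}
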